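# SMOOTH MOREAU ENVELOPES WITHOUT SUPERLINEAR CONVERGENCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Second-order properties of Moreau envelopes are studied largely as a route to fast minimization of nonsmooth functions. We show that not even infinite differentiability of the envelopes guarantees such speed, when the cost is counted in evaluations of the function itself. In every dimension $n\ge3$ we construct a random, strongly convex $\mathcal C^1$ function whose envelopes are $\mathcal C^\infty$ on all of $\mathbb R^n$ and agree to infinite order with positive definite quadratics at the minimizer. Any method using local information on this function, randomized or not, almost surely needs at least $(1-o(1))\frac{n-2}{8\ln n}\ln\frac1\varepsilon$ evaluations to reach accuracy $\varepsilon$. Up to a factor $O(\log n)$, this is the cost for general convex functions. In contrast, a $\mathcal C^\infty$ envelope with positive definite Hessian at the minimizer does allow superlinear convergence on a finite convex function in three cases: when $n=1$, when the envelope is real-analytic everywhere, and when the function obeys an upper growth bound with an exponent greater than one.

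**Keywords.** Moreau envelopes, proximal mappings, generalized Hessians, superlinear convergence, oracle complexity, lower bounds.

## 1. Introduction

A convex function $f:\mathbb R^n\to\mathbb R$ has the same minimizers as each of its Moreau envelopes

$$e_\lambda(x)=\min_{x'}\Big\{f(x')+\frac1{2\lambda}|x'-x|^2\Big\},\qquad\lambda>0.\tag{1.1}$$

The point attaining this minimum is denoted by $P_\lambda(x)$. If $e_\lambda$ is $\mathcal C^2$ near a minimizer $\bar x$, with positive definite Hessian, then Newton's method applied to $e_\lambda$ converges locally at a superlinear rate, however irregular $f$ may be.

This prospect led Lemaréchal and Sagastizábal [11] to study the Hessian of $e_\lambda$. Poliquin and Rockafellar [15] then characterized four successively stronger properties of $e_\lambda$ through generalized derivatives of $f$: having a second-order expansion, having a Hessian, having a strict Hessian, and being $\mathcal C^2$. Hang and Sarabi [9] have since verified the strongest of them for further classes of functions.

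Each evaluation of $e_\lambda$, however, is a minimization problem of its own. Superlinear rates such as those of Fukushima and Qi [7] and Mifflin and Sagastizábal [12] count outer iterations, and leave aside the inner work of approximating $P_\lambda$. See [13] for the history. We ask whether the properties in [15], or their analogues of any higher order, can yield a superlinear rate when all the work is counted.

**Definition 1.1.** *A local method assigns to every finite convex $f$ on $\mathbb R^n$, and every value of a random seed, a sequence of queries $x^1,x^2,\dots$. The assignment is measurable and has the following property: a function that agrees with $f$ on neighborhoods of $x^1,\dots,x^{\nu-1}$ receives the same first $\nu$ queries. A first-order method is a deterministic one that uses only the value and one arbitrary subgradient at each query. The error after $\nu$ queries is*

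$$\Delta_\nu=\min_{\mu\le\nu}f(x^\mu)-\min f,$$

*and convergence is superlinear if $\Delta_\nu^{1/\nu}\to0$.*

A local method may use derivatives of every order, and its computations between queries are free.

Our main theorem, in Section 4, gives a negative answer for $n\ge3$. It concerns a random strongly convex function, built in Section 3, whose envelopes are $\mathcal C^\infty$ everywhere and whose proximal mappings satisfy $|P_\lambda(x)-\bar x|=O(|x-\bar x|^m)$ for every $m$. The proximal point algorithm therefore converges faster than any fixed order. Nevertheless every local method almost surely has

$$\liminf_{\nu\to\infty}\Delta_\nu^{1/\nu}\ge n^{-8/(n-2)}.$$

The closest earlier result is the lower bound of order $n\log(1/\varepsilon)$ of Nemirovski and Yudin [14] for general convex functions. Braun, Guzmán and Pokutta [2] gave a version for random instances and arbitrary local oracles. Dorn et al. [6, Thm. D.1] recently gave a logarithmic bound for function-value queries on strongly convex functions with Lipschitz gradient. None of these results requires second derivatives of $e_\lambda$. On the positive side, Charisopoulos and Davis [4] obtain superlinear convergence, with every evaluation counted, for semismooth functions with a sharp minimum of known value. Our example barely misses being sharp: its minimum value is $0$, and $f(x)=|x-\bar x|^{1+o(1)}$.

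We borrow from [14] and [2] the device of concealing random digits of the minimizer in a maximum of affine functions. Smoothing such a maximum locally is an idea used in [8], and we carry it out with the regularized maximum of [5, Lemma I.5.18]. The obstacle is that concealing each further digit costs a fixed factor in slope, which limits the smoothness of the envelope. The new ingredient is a way of restoring the lost slope while keeping the steep pieces out of sight. It uses two auxiliary variables.

Section 5 shows that neither a univariate example nor one with Lipschitz gradient could have served. With a $\mathcal C^\infty$ envelope and a positive definite Hessian, superlinear convergence is possible when $n=1$. It is also possible in every dimension if the quadratic upper bound in [15, Cor. 4.6] is replaced by a bound with any exponent above $1$, or if $e_\lambda$ is real-analytic on $\mathbb R^n$. We do not settle the case $n=2$, or whether the factor $\log n$ is needed.

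## 2. Envelopes and Conjugates

For finite convex functions, the strongest conclusions of [15] read as follows.

**Theorem 2.1** [15](Thm. 4.4, Cor. 4.6)**.** *Let $f$ be finite and convex, with $\bar x\in\operatorname{argmin}f$. For small $\lambda>0$, the envelope $e_\lambda$ is $\mathcal C^2$ near $\bar x$ if and only if the graph of $\partial f$ is a smooth manifold near $(\bar x,0)$. This holds if and only if $f$ is strictly twice epi-differentiable at all nearby points of that graph. If $f(x)\le f(\bar x)+s|x-\bar x|^2$ near $\bar x$ for some $s$, these conditions are equivalent to $f$ being $\mathcal C^2$ near $\bar x$.*

We shall work with a smaller class.

**Definition 2.2.** *A finite convex function is envelope-smooth if it has a minimizer $\bar x$ such that, for some $\lambda>0$, the envelope $e_\lambda$ is $\mathcal C^\infty$ near $\bar x$ and $\nabla^2e_\lambda(\bar x)$ is positive definite.*

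Write $g=f^*$ for the conjugate of $f$. We use the standard facts [16] that $\partial g=(\partial f)^{-1}$ and

$$e_\lambda^*=g+\tfrac\lambda2|\cdot|^2,\qquad\nabla e_\lambda=\lambda^{-1}(I-P_\lambda),\qquad P_\lambda(x)\in\partial g(\nabla e_\lambda(x)).\tag{2.1}$$

By the inverse function theorem, $f$ is envelope-smooth exactly when $g$ is finite and $\mathcal C^\infty$ near $0$. The choice of $\lambda$ is then immaterial, and $\bar x=\nabla g(0)$ is the only minimizer.

The next criterion asks that $f$ behave near $\bar x$ almost as if it were homogeneous of degree one.

**Proposition 2.3.** *Let $f$ be strongly convex and $\mathcal C^1$ on $\mathbb R^n$, and $\mathcal C^\infty$ away from its minimizer $\bar x$. Suppose that, as $R=|x-\bar x|\to0$,*

$$\nabla^2f(x)\succeq R^{-1+o(1)}I,\qquad|\nabla^mf(x)|\le R^{1-m+o(1)}\quad\text{for each }m\ge2.\tag{2.2}$$

*Then every $e_\lambda$ is $\mathcal C^\infty$ on $\mathbb R^n$. Moreover $P_\lambda-\bar x$ and $e_\lambda-f(\bar x)-|\cdot-\bar x|^2/2\lambda$ vanish to infinite order at $\bar x$.*

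**Proof.** The mapping $\nabla g=(\nabla f)^{-1}$ is continuous on $\mathbb R^n$ and $\mathcal C^\infty$ away from $0$. Consider $u\mapsto\nabla f(\bar x+Ru)$ at the point $u=(x-\bar x)/R$. Its derivatives of each fixed order, and the inverse of its Jacobian, are bounded by $R^{o(1)}$. The same bound therefore holds for the derivatives of its inverse mapping, which is $(\nabla g-\bar x)/R$. Thus

$$|\nabla^mg(\nabla f(x))|\le R^{1+o(1)}\qquad(m\ge2).$$

All these derivatives tend to zero at the origin. Hence $g$ is $\mathcal C^\infty$ on $\mathbb R^n$, and $\nabla g-\bar x$ vanishes to infinite order at $0$. By (2.1), $\nabla e_\lambda=(\nabla g+\lambda I)^{-1}$ is $\mathcal C^\infty$ and $P_\lambda=\nabla g\circ\nabla e_\lambda$. The remaining assertions follow from (2.1). $\square$

## 3. Construction of the Example

In this section and the next, $n\ge3$ and $d=n-2$. We write $x=(h,y,z)\in\mathbb R\times\mathbb R\times\mathbb R^d$ and $\|z\|=\max_i|z_i|$. Positive constants $c,C$ depend only on $n$. The function is built in *stages* $j\ge j_0$. The integer $j_0$ depends only on $n$ and is large enough for the finitely many asymptotic comparisons made below.

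For $j\ge1$ put

$$T_j=\tfrac12j(j-1),\qquad\delta_j=2^{-T_j},\qquad r_j=4^{-4j^{3/2}},\qquad U_j=(j!)^{-8}.$$

Here $\delta_j$ is the length scale of stage $j$. Losses by fixed powers of $r_j$ will be harmless, because $r_j=\delta_j^{o(1)}$.

Let $j^\flat$ be the largest perfect square not exceeding $j$. Stages with the same $j^\flat$ form a *phase*. Put $V_1=1$, and let $V_{j+1}=V_j/4$ if $j$ and $j+1$ are in the same phase, and $V_{j+1}=4^{-j}V_j$ otherwise. Stage $j$ is concerned with the binary digits of depth $\ell$, where $T_j<\ell\le T_{j+1}$. For these $\ell$ define

$$\alpha_\ell=4^{-j^\flat-(\ell-T_{j^\flat})},\qquad\beta_j=\alpha_{T_{j+1}},\qquad s_j=V_j\delta_{j+1},\qquad\rho_j=s_j/U_j.$$

Thus $\alpha_\ell$ is divided by $4$ at each depth, and is restored when a new phase begins. Since $j-j^\flat\le2\sqrt j$ and $V_j\ge4^{-2j^{3/2}}$, we have for $j\ge j_0$

$$r_j\le\beta_j\le\alpha_\ell\le4^{-j},\qquad U_j,V_j\in[r_j,1],\qquad r_{j+1}\le4^{-6}r_j,\qquad4r_j\delta_j\le s_{j+1}\le2^{-j}s_j.\tag{3.1}$$

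Note also that $4^{-j}V_j\delta_j=2^{-j}s_j$ and $\rho_{j+1}/\rho_j=(j+1)^8s_{j+1}/s_j$.

We now choose the minimizer. Let the coordinates of $\bar z\in[0,1]^d$ have independent, uniformly random binary digits. Let $a_{i\ell}$ be $\bar z_i$ truncated after $\ell$ digits, and put $a^j=(a_{i,T_j})_{i=1}^d$. Independently, choose *keys* $t_j$ uniformly in $[0,\frac15]$. With $\psi(t)=\sqrt{1+t^2}$, start from $h_{j_0}=y_{j_0}=p_{j_0}=0$ and set

$$y_{j+1}=y_j+\rho_jt_j,\qquad p_{j+1}=p_j+U_j\psi'(t_j),\qquad h_{j+1}=h_j+p_j\rho_jt_j+s_j\psi(t_j).$$

The points $\hat x_j=(h_j,y_j,a^j)$ converge to a point $\bar x=(\bar h,\bar y,\bar z)$ with $|\bar x|^2\le n$, and

$$|\hat x_j-\bar x|\le C\delta_j/r_j,\qquad|p_k-p_j|\le U_j/4\quad(k\ge j).\tag{3.2}$$

Introduce the affine functions

$$\theta_j(x)=(y-y_j)/\rho_j,\qquad\xi_j(x)=h-h_j-p_j(y-y_j).$$

The recursion gives $\xi_j-\xi_{j+1}=s_j[\psi(t_j)+\psi'(t_j)(\theta_j-t_j)]$. Equivalently,

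$$s_j\psi(\theta_j)-\xi_j=s_jb_j(\theta_j)-\xi_{j+1},\quad\text{where }b_j(t)=\psi(t)-\psi(t_j)-\psi'(t_j)(t-t_j).\tag{3.3}$$

This remainder satisfies $c\min\{|t-t_j|,|t-t_j|^2\}\le b_j(t)\le\frac12|t-t_j|^2$. We have $0\le\theta_j(\bar x)-t_j\le2\rho_{j+1}/\rho_j$ and $\xi_j(\bar x)\to0$. Summing the differences $\xi_k-\xi_{k+1}$ at $\bar x$ and using (3.1), we find

$$s_j\le\xi_j(\bar x)\le\tfrac32s_j,\qquad s_jb_j(\theta_j(\bar x))\le\tfrac12s_{j+1}.\tag{3.4}$$

Stage $j$ consists of the following functions, called *pieces*.

(i) The *floor* is $r_j(\xi_j-2s_j)$.

(ii) The *digit pieces*, labeled $(i,\ell,\pm)$ for $1\le i\le d$ and $T_j<\ell\le T_{j+1}$, are

$$\alpha_\ell\big[V_j(z_i-a_{i\ell}-2^{-\ell})-\xi_j\big]\quad\text{and}\quad\alpha_\ell\big[V_j(a_{i\ell}-z_i)-\xi_j\big].$$

(iii) The *screens*, for $1\le i\le d$, are

$$4^{-j}\Big[s_j\psi(\theta_j)-\xi_j+4^{-j}V_j\big(\pm(z_i-a^j_i)-\delta_j\big)\Big].$$

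No piece of stage $j$ depends on the key $t_j$. Let $F_j$ be the maximum of these pieces, and let $F=\sup_{j\ge j_0}F_j$.

**Lemma 3.1.** (a) *Every piece of stage $j$ is convex, $\mathcal C^\infty$ and $1$-Lipschitz, and its value at $\bar x$ is at most $-2r_j^2\delta_j$.*

(b) *One has $0\le F(x)\le|x-\bar x|$. Moreover $F(x)\ge r_j^6|x-\bar x|$ whenever $j\ge j_0$ and $|x-\bar x|\ge\delta_j^2$.*

**Proof.** By (3.3) and (3.4), every piece of stage $j$ is at most $-r_js_{j+1}/2$ at $\bar x$. With (3.1) this gives the bound in (a), and the other properties in (a) are clear. Hence $F(x)\le|x-\bar x|$. The floors tend to zero pointwise, so $F\ge0$.

Fix $x$ and write

$$A_j=V_j\|z-\bar z\|,\qquad B_j=U_j|y-\bar y|,\qquad D_j=\max\{A_j,B_j\},\qquad\eta_j=\xi_j(x)-\xi_j(\bar x).$$

By (3.4), the floor, the deepest digit pieces and the screens of stage $j$ give respectively

$$F(x)\ge r_j(\eta_j-s_j),\qquad F(x)\ge\beta_j(A_j-\eta_j-3s_j),\qquad F(x)\ge4^{-j}(B_j+4^{-j}A_j-\eta_j-3s_j).\tag{3.5}$$

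Because $F\ge0$ and $r_j\le\beta_j\le4^{-j}$, it follows that

$$\beta_j(D_j-\eta_j-3s_j)\le F(x),\qquad r_j(|\eta_j|+D_j-7s_j)\le3F(x).\tag{3.6}$$

By (3.1), $|x-\bar x|\le Cr_j^{-1}(|\eta_j|+D_j)$. Therefore $|x-\bar x|\le Cr_j^{-2}(F(x)+s_j)$. Apply this at stage $2j$, where $r_{2j}^2=r_j^{4\sqrt2}$ and $s_{2j}\le\delta_j^4$. The result is

$$|x-\bar x|\le\tfrac12r_j^{-6}F(x)+\tfrac12\delta_j^2,$$

which proves (b). $\square$

Consider the closed sets

$$L_j=\big\{x:\|z-a^{j+1}\|\le15\delta_{j+1}\big\}\ \cup\ \big\{x:|\theta_j(x)-t_j|\le j^{-4}\big\}.$$

They decrease with $j$, and $L_j$ contains the ball of radius $\delta_{j+1}$ about $\bar x$. To enter $L_j$, one must nearly know either the digits of stage $j$ or its key. The next lemma says that later stages can be seen only from within $L_j$.

**Lemma 3.2.** *Let $k>j\ge j_0$. Then $F_k\le\frac14F+s_j$ everywhere, and $F_k\le\frac14F$ outside $L_j$.*

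**Proof.** Keep the preceding notation. Every piece is negative at $\bar x$, so it is bounded by its increment from $\bar x$. The floor, digit pieces and screens of stage $k$ are thus bounded at $x$ by

$$r_k\eta_k,\qquad\alpha_\ell(A_k-\eta_k),\qquad4^{-k}(B_k+4^{-k}A_k-\eta_k),$$

respectively. We have $A_k\le A_j/4$ and $B_k\le B_j/4$, and (3.2) gives $|\eta_k-\eta_j|\le B_j/4$. Outside $L_j$ we also have $D_j\ge A_j\ge14s_j$.

The floor of stage $k$ is at most $4^{-6}r_j(|\eta_j|+D_j)$. By (3.6), the quantity $r_j(|\eta_j|+D_j)$ is at most $3F(x)+7s_j$ everywhere and at most $6F(x)$ outside $L_j$. Both assertions therefore hold for the floor.

If $k$ is in the same phase as $j$, its digit pieces are at most $\frac14\beta_j\max\{0,\frac12D_j-\eta_j\}$. Both assertions follow from the first inequality in (3.6).

If $k$ is in a later phase, then $A_k\le4^{-j}A_j$. Consequently the digit pieces of later phases, and all screens of stages $k>j$, are at most $4^{-j-1}\max\{0,H\}$, where

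$$H=2B_{j+1}+4^{-j}A_j-\eta_{j+1}.$$

Since $H\le B_j+4^{-j}A_j-\eta_j$, the first assertion follows from (3.5). For the second, rewrite the screens of stage $j$ by means of (3.3). With (3.1) and (3.4) this gives

$$4^jF(x)\ge H+s_j\Big[b_j(\theta_j(x))-2(j+1)^{-8}|\theta_j(x)-\theta_j(\bar x)|-4\cdot2^{-j}\Big].$$

Outside $L_j$ the number $t=|\theta_j(x)-t_j|$ exceeds $j^{-4}$, and $|\theta_j(x)-\theta_j(\bar x)|\le2t$. The bracket is then at least

$$t\,\big(cj^{-4}-4j^{-8}-4j^42^{-j}\big)\ge0.$$

Thus $4^{-j}H\le F(x)$, as required. $\square$

It remains to smooth $F$. For a piece $\pi$ of stage $j$ put

$$\tilde\pi(x)=\pi(x)+r_j^{10}\sqrt{\delta_j^2+|x-\hat x_j|^2}+r_j^{10}\delta_j\omega_\pi,\qquad\tau_\pi=r_j^{20}\delta_j.$$

The *offsets* $\omega_\pi$ are indexed by the labels of the pieces. They are uniform in $[0,1]$ and independent of each other and of all earlier choices. Their purpose is to make ties unlikely. Add one *outer piece* $\tilde\pi(x)=|x|^2-2n$, with $\tau_\pi=1$, and define

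$$f(x)=\mathbb E_X\sup_\pi\big\{\tilde\pi(x)+\tau_\pi X_\pi\big\}.\tag{3.7}$$

Here the $X_\pi$ are independent with a fixed $\mathcal C^\infty$ density supported in $[0,1]$. Only the $X_\pi$ are averaged, so $f$ is a random function of the digits, keys and offsets.

Call $\pi$ *active* at $x$ if $\tilde\pi(x)+\tau_\pi\ge\sup_{\pi'}\tilde\pi'(x)$. This supremum is at least $F(x)$.

**Lemma 3.3.** *Suppose that $x\ne\bar x$ and that a piece $\pi$ of stage $k$ satisfies $\tilde\pi(x)+\tau_\pi\ge F(x)$, as it does if it is active. Then:*

(a) *$\pi(x)\ge\frac9{10}F(x)>0$;*

(b) *$|x-\bar x|\ge r_k^2\delta_k$, and if $k>j_0$ also $|x-\bar x|\le r_k^{-7}\delta_k$;*

(c) *$x\in L_j$ whenever $j_0\le j<k$.*

**Proof.** By (3.2), every piece of stage $k$ satisfies

$$0\le\tilde\pi(x)+\tau_\pi-\pi(x)\le Cr_k^{10}\big(|x-\bar x|+\delta_k/r_k\big).\tag{3.8}$$

When $|x-\bar x|\le r_k^2\delta_k$, this and Lemma 3.1(a) make $\tilde\pi(x)+\tau_\pi$ negative. Otherwise the right side of (3.8) is at most $Cr_k^7|x-\bar x|$, which is at most $F(x)/10$ by Lemma 3.1(b). This proves (a) and the first part of (b).

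Lemma 3.2 now gives (c). For $k>j_0$ it also gives $F(x)\le2s_{k-1}\le2\delta_k$, and Lemma 3.1(b) completes (b). $\square$

In particular the supremum of the $\tilde\pi(x)$ is attained when $x\ne\bar x$. Only finitely many pieces are active on a compact set avoiding $\bar x$, and pieces inactive at $x$ can be deleted from (3.7) without changing $f(x)$.

**Theorem 3.4.** *For every outcome of the random choices, $f$ is finite, strongly convex and $\mathcal C^1$, and it is $\mathcal C^\infty$ away from $\bar x$. It satisfies $f\ge F$, $f(\bar x)=0$, and $f(x)=|x-\bar x|^{1+o(1)}$ as $x\to\bar x$. For every $\lambda>0$ its envelope is $\mathcal C^\infty$ on $\mathbb R^n$, and for every $m$*

$$e_\lambda(x)=\frac1{2\lambda}|x-\bar x|^2+O(|x-\bar x|^m),\qquad P_\lambda(x)=\bar x+O(|x-\bar x|^m).$$

**Proof.** Convexity is clear. The estimates following (3.8) give

$$F(x)\le f(x)\le\max\big\{\tfrac{11}{10}F(x),\ |x|^2-2n+1\big\}.$$

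The assertions about the values of $f$ follow from Lemma 3.1.

Near any $x\ne\bar x$, the function $f$ is obtained by substituting finitely many $\tilde\pi$ into

$$M(u)=\mathbb E_X\max_\pi\{u_\pi+\tau_\pi X_\pi\}.$$

This is a convolution of the maximum function, so it is convex and $\mathcal C^\infty$. Its first partial derivatives are nonnegative and sum to $1$. Those of order $m$ are bounded by $C_m(\min\tau_\pi)^{1-m}$. Consequently $\nabla f$ is a convex combination of the $\nabla\tilde\pi$, and $\nabla^2f$ dominates a convex combination of the positive definite matrices $\nabla^2\tilde\pi$.

Let $R=|x-\bar x|\to0$. By Lemma 3.3(b), the stages $k$ with a piece active within distance $R/2$ of $x$ satisfy $k\to\infty$, $\delta_k=R^{1+o(1)}$ and $r_k=R^{o(1)}$. They contain $O(\log(1/R))$ pieces in all. For these pieces $\tau_\pi$, $s_k$ and $\rho_k$ are all $R^{1+o(1)}$, and $|x-\hat x_k|\le R^{1+o(1)}$. Hence

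$$|\nabla\tilde\pi|\le C4^{-k},\qquad|\nabla^m\tilde\pi|\le R^{1-m+o(1)},$$

$$\nabla^2\tilde\pi(x)\succeq\frac{r_k^{10}\delta_k^2}{(\delta_k^2+|x-\hat x_k|^2)^{3/2}}\,I\succeq R^{-1+o(1)}I.$$

The first bound shows that $f$ is $\mathcal C^1$ with $\nabla f(\bar x)=0$. The others, with the chain rule, give (2.2).

For large $|x|$ only the outer piece is active, and $\nabla^2f=2I$. Thus $\nabla^2f$ has a uniform positive lower bound away from $\bar x$, and $f$ is strongly convex. Proposition 2.3 now applies. $\square$

## 4. Limits on the Rate of Convergence

The function just constructed is envelope-smooth. Even so, stage $j$ yields only $j$ more binary digits of accuracy, and we shall see that passing it takes a number of queries proportional to $j$.

**Theorem 4.1.** *Let $n\ge3$, and let $f$ be the random function (3.7). For every local method, with probability one over $f$ and the independent seed,*

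$$\liminf_{\nu\to\infty}\Delta_\nu^{1/\nu}\ge n^{-8/(n-2)},\qquad\liminf_{\nu\to\infty}|x^\nu-\bar x|^{1/\nu}\ge n^{-8/(n-2)}.$$

**Proof.** Let $f_j$ be defined by (3.7) using only the outer piece and the stages up to $j$. By Lemma 3.3(c), $f=f_j$ on the open complement of $L_j$, and the two families have the same active pieces there. In a finite family, a piece inactive at a point is inactive nearby. Deleting it therefore leaves the function unchanged near that point.

Let $N_j$ be the index of the first query in $L_j$, with $N_j=\infty$ if there is none. Up to and including that query, the method behaves identically on $f$ and $f_j$. Put

$$q=q_j=\Big\lfloor\frac{dj}{8\log_2n}\Big\rfloor.$$

We claim that, for $j>j_0$,

$$\Pr\{N_j<N_{j-1}+q_j,\ N_{j-1}<\infty\}\le Cj^{-3}.\tag{4.1}$$

Condition on the seed, the digits of depth at most $T_j$, and the keys and offsets of stages before $j$. This fixes $f_{j-1}$ and $L_{j-1}$, hence also $N_{j-1}$ and the queries up to that index. Assume $N_{j-1}<\infty$. Let $u^1,\dots,u^q$ be the queries with indices $N_{j-1},\dots,N_{j-1}+q-1$ when the method is run on $f_j$. No piece of stage $j$ is active at any earlier query. The event in (4.1) requires some $u^a$ to lie in $L_j$. We estimate three possibilities.

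*The key is guessed.* The function $f_j$ does not depend on $t_j$, so neither do the points $u^a$. The probability that $|\theta_j(u^a)-t_j|\le j^{-4}$ for some $a$ is at most $10qj^{-4}$.

*A tie occurs.* By a tie we mean that two digit pieces of stage $j$ become active for the first time at the same $u^a$, activity being relative to $f_j$. Fix $a$ and two labels $\pi\ne\pi'$, and condition on everything except $\omega_\pi$. Let $\hat u^a$ be the query with the same index as $u^a$ when $\pi$ is deleted from $f_j$. This point does not depend on $\omega_\pi$.

If $\pi$ is first active at $u^a$, then $u^a=\hat u^a$. If $\pi'$ is also active there, then

$$|\tilde\pi(\hat u^a)-\tilde\pi'(\hat u^a)|\le r_j^{20}\delta_j.$$

This confines $\omega_\pi$ to an interval of length $2r_j^{10}$. A tie therefore has probability at most $2q(2dj)^2r_j^{10}$.

*The digits are found without a tie.* Fix the offsets of stage $j$. We shall count the points that can be the first query in $L_j$, when that query is among $u^1,\dots,u^q$ and no tie occurs.

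First, if a digit piece $(i,\ell,\pm)$ of stage $j$ is active at a given point $u\notin L_j$, then $a_{i\ell}$ has at most two possible values, determined by $u$ and the label. For $\ell=T_j+1$ this is clear. For larger $\ell$, write the unperturbed value of the piece as $\alpha_\ell w$. The piece $(i,\ell-1,\pm)$ has value at least $4\alpha_\ell(w-V_j2^{-\ell})$. Lemma 3.3(a) therefore gives

$$0<w<2V_j2^{-\ell}.$$

Since $\xi_j$ is fixed, this places the integer $2^\ell a_{i\ell}$ in a known open interval of length $2$.

Now make a record of the queries $u^1,\dots,u^{a-1}$ preceding the first one in $L_j$. For each coordinate $i$, let $\ell_i$ be the greatest depth of a digit piece of stage $j$ active so far, initially $T_j$. In the absence of ties, each query has at most one active digit piece $(i,\ell,\pm)$ with $\ell>\ell_i$. If it has none, write a blank. If it has one, write a symbol giving $i$, the sign, and which of the two values $a_{i\ell}$ takes, and put $(i,\ell)$ into a set $\Sigma$.

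The string of symbols and the set $\Sigma$ determine $u^a$. Indeed, the depths recorded for each $i$ increase, so $\Sigma$ supplies the depth belonging to each symbol. Starting from the fixed point $u^1$, we can then recover at each query the current numbers $a_{i,\ell_i}$, and with them all shallower truncations. These determine a family of pieces containing all those active at the query. That family determines $f$ near the query, and hence determines the next query.

We have $4d+1\le n^2$ and $q\le dj/12$. The number of records is thus at most

$$q\,(4d+1)^q\sum_{m\le q}\binom{dj}{m}\le q\,2^{dj/4}(12e)^{dj/12}\le q\,2^{3dj/4}.$$

The vector $a^{j+1}$ is uniform over $2^{dj}$ values. Any given $z$ satisfies $\|z-a^{j+1}\|\le15\delta_{j+1}$ for at most $31^d$ of them. The third possibility therefore has probability at most $q\,31^d\,2^{-dj/4}$.

The three estimates prove (4.1). By the Borel–Cantelli lemma, almost surely $N_j\ge N_{j-1}+q_j$ for all large $j$. If some $N_j$ is infinite, the queries stay away from $\bar x$ and the conclusion is immediate. Otherwise summation gives

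$$N_{j-1}\ge(1-o(1))\frac{d\,T_{j+1}}{8\log_2n}.$$

For $N_{j-1}\le\nu<N_j$, all of the first $\nu$ queries lie outside $L_j$. Their distances from $\bar x$ therefore exceed

$$\delta_{j+1}=2^{-T_{j+1}}\ge n^{-(8+o(1))\nu/d}.$$

Finally, Lemma 3.1(b) gives $\Delta_\nu\ge r_j^6\delta_{j+1}=\delta_{j+1}^{1+o(1)}$. $\square$

**Corollary 4.2.** *For $n\ge3$ and any local method, there is a fixed function with all the properties in Theorem 3.4 on which the method almost surely needs at least*

$$(1-o(1))\,\frac{n-2}{8\ln n}\,\ln\frac1\varepsilon$$

*queries to reach error $\varepsilon$, as $\varepsilon\to0$.*

**Proof.** Apply Fubini's theorem to Theorem 4.1. $\square$

For comparison, the center-of-gravity method achieves $\Delta_\nu=O\big((1-1/e)^{\nu/n}\big)$ on every finite convex function, given a ball containing a minimizer [3, Thm. 2.1]. For $n\ge3$, smoothness of the envelopes can therefore improve the worst-case asymptotic cost by at most a factor $O(\log n)$. In particular, a local scheme that converges superlinearly in its outer iterations on the function of Corollary 4.2 cannot keep the number of evaluations per iteration bounded.

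## 5. Cases of Superlinear Convergence

We now show that several features of the example cannot be improved. The methods below establish possibility only and are not meant to be practical. They use the fact that countably many runs can be interleaved, the $k$th receiving every $2^k$th query.

For an envelope-smooth $f$, put

$$G(v)=g(v)-g(0)-\langle\bar x,v\rangle.$$

This function is convex and nonnegative, it is $\mathcal C^\infty$ near $0$, and its zero set is $\partial f(\bar x)$. In this section constants may depend on $f$.

**Theorem 5.1.** *For each $n$ there is a first-order method with the following property. Let $f$ be envelope-smooth, and suppose that either*

(a) *$f(x)\le f(\bar x)+s|x-\bar x|^{1+\gamma}$ near $\bar x$, for some $s,\gamma>0$; or*

(b) *some $e_\lambda$ is real-analytic on all of $\mathbb R^n$.*

*Then $\Delta_\nu\le\exp(-e^{c\nu})$ for some $c>0$ and all large $\nu$. Thus $O(\log\log(1/\varepsilon))$ queries suffice.*

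**Proof.** We first show that, for some integer $m\ge2$,

$$G(v)\ge c|v|^m\quad\text{near }0.\tag{5.1}$$

In case (a) this follows by conjugation, for any $m\ge1+1/\gamma$. In case (b), suppose $v\in\partial f(\bar x)$. Then $P_\lambda(\bar x+\lambda tv)=\bar x$ for $0\le t\le1$, hence for all real $t$ by analyticity. Since $\partial f(\bar x)$ is bounded, $v=0$. Thus $G$, which is analytic near $0$ by (2.1), has an isolated zero there. Łojasiewicz's inequality [1, Thm. 6.4] bounds a nonnegative analytic function below, near an isolated zero, by a multiple of a power of the distance to that zero. This gives (5.1).

By (5.1), for each unit vector $u$ one of the derivatives $\partial_u^ig(0)$ with $2\le i\le m$ is nonzero. By compactness, $\max_{2\le i\le m}|\partial_u^ig(v)|\ge c$ for all unit $u$ and all small $v$. The nonnegative function $t\mapsto\partial_u^2g(v+tu)$ therefore differs by $O(t^{m-1})$ from a polynomial of degree at most $m-2$ having a coefficient bounded away from zero. By equivalence of norms on such polynomials, its integral over $[0,t]$ is at least $ct^{m-1}-Ct^m$. On a small ball about $0$ we thus have

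$$|\nabla g(v')-\nabla g(v)|\ge|v'-v|^m.\tag{5.2}$$

Since $\partial f(\bar x)=\{0\}$, all subgradients of $f$ at points near $\bar x$ lie in this ball.

Fix points $u_1,\dots,u_J$ in the unit ball at which interpolation by polynomials of degree at most $4m$ is uniquely solvable. Suppose we have a small $r>0$ and a polynomial mapping $Q$ with

$$|Q(v)-\nabla g(v)|\le r^{2m}\quad\text{for }|v|\le r.\tag{5.3}$$

Query the points $x_i=Q(ru_i)$, which are within $Cr$ of $\bar x$. The returned subgradients $v_i$ satisfy $x_i=\nabla g(v_i)$ exactly, and (5.2) gives $|v_i/r-u_i|\le r$. For small $r$, interpolation at the points $v_i/r$ is therefore uniformly stable. Let $Q'$ be the mapping of degree at most $4m$ with $Q'(v_i)=x_i$. Comparison with the Taylor polynomial of $\nabla g$ gives

$$|Q'(v)-\nabla g(v)|\le Cr^{4m+1}\le(r^2)^{2m}\quad\text{for }|v|\le r.$$

Thus $J$ queries restore (5.3) with $r^2$ in place of $r$.

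Some starting triple $(m,r,Q)$ with rational data satisfies (5.3) and has $r$ small enough. Interleave the runs from all rational triples, letting a run repeat its last query if its interpolation fails. A successful run receives a fixed positive share of the queries, which gives the stated rate. $\square$

The function of Theorem 3.4 has $f(x)-f(\bar x)=o(|x-\bar x|)$. Hypothesis (a) therefore cannot be extended to $\gamma=0$, even in this little-$o$ form. Likewise, the gradient in the example cannot be made Hölder continuous, nor its envelopes analytic.

In one dimension no additional hypothesis is needed. The method below intersects supporting lines, a classical step that also appears in the univariate algorithm of Lemaréchal and Mifflin [10].

**Theorem 5.2.** *For $n=1$ there is a first-order method that converges superlinearly on every envelope-smooth function.*

**Proof.** If $G$ vanishes to finite order at $0$, then (5.1) holds and the preceding method applies. Give that method half the queries, and suppose from now on that $G$ vanishes to infinite order. Since $x-\bar x=G'(v)$ for small $v\in\partial f(x)$, we have

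$$|v|\ge|x-\bar x|^{o(1)}\quad\text{for }v\in\partial f(x),\text{ as }x\to\bar x,\ x\ne\bar x.\tag{5.4}$$

We may assume that no query equals $\bar x$. The sign of each returned subgradient then tells on which side $\bar x$ lies.

Fix an integer $w\ge2$ and put $\kappa=2^{-w}$. Find an initial bracket by doubling. Maintain points $a_k<\bar x<b_k$ with returned subgradients $-A_k<0<B_k$, and put $\ell_k=b_k-a_k$. Let $c_k$ be the abscissa at which the two supporting lines meet. In round $k$, query the midpoint and the points $c_k\pm\kappa\ell_k$, and keep the smallest resulting bracket. Then $\ell_{k+1}\le\ell_k/2$, and $A_k$ and $B_k$ do not increase.

Put $k'=k+w+1$, and suppose that $A_{k'}\ge(1-\kappa/2)A_k$ and $B_{k'}\ge(1-\kappa/2)B_k$. At $\bar x$, the left supporting line falls short of $f(\bar x)$ by

$$\int_{a_k}^{\bar x}\big(f'(t)+A_k\big)\,dt\le(A_k-A_{k'})\ell_k+A_k\ell_{k'}\le\kappa A_k\ell_k.$$

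The right one falls short by at most $\kappa B_k\ell_k$. Hence $|c_k-\bar x|\le\kappa\ell_k$, and $\ell_{k+1}\le2^{1-w}\ell_k$.

For every other round, $\ln(A_kB_k)$ decreases by at least $\kappa/2$ between $k$ and $k'$. The number of these exceptional rounds among the first $K$ is at most

$$(w+1)\Big[1+\frac2\kappa\ln\frac{A_0B_0}{A_KB_K}\Big].$$

By (5.4) this is $o(\Lambda_K)$, where $\Lambda_K=-\log_2\min\{\bar x-a_K,\ b_K-\bar x\}\to\infty$. Consequently $\Lambda_K\ge(w-1)K-o(\Lambda_K)$, and so $\liminf_K\Lambda_K/K\ge w-1$.

Interleave the runs with $w=4^i$, giving the $i$th a share $2^{-i-1}$ of all queries. Since $f$ is locally Lipschitz,

$$\liminf_{\nu\to\infty}\frac{-\log_2\Delta_\nu}{\nu}\ge\frac{4^i-1}{3\cdot2^{i+1}}\quad\text{for every }i\ge1.$$

The right side is unbounded, so $\Delta_\nu^{1/\nu}\to0$. $\square$
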